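# Learning the Shared Graph of Gaussian Graphical Models with Independent Edge Weights from Three Samples Each

Claude

*Autonomous unpublished manuscript*

**Abstract.** Related Gaussian graphical models are estimated jointly in the hope that many data sets can compensate for few observations in each. We study how far this can go in a hierarchical model. Here $K$ precision matrices of bounded spectral norm are drawn from one distribution, whose edge weights have bounded kurtosis and are independent up to a small error in total variation. If every edge weight has standard deviation at least $\kappa$, a polynomial-time algorithm recovers the shared graph on $p$ nodes from three observations per matrix and $K=\mathrm{poly}(1/\kappa)\log p$ matrices. It needs no incoherence or condition number assumption. One observation per matrix is not enough in general, for any $K$. With bounded condition number, centered weights and $n\ge6$ observations per matrix, $K$ of order $(1+1/(n\kappa^2))^2\log p$ suffices, and this is minimax optimal for $n\le\kappa^{-2}$. Both algorithms solve a linear equation for the moments of the edge weights, obtained by conditioning on a single node.

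## 1 Introduction and background

A Gaussian vector $X\sim N(0,\Omega^{-1})$ in $\mathbb R^p$ defines a graph, in which $i$ and $j$ are joined when $\Omega_{ij}\neq0$. The missing edges of this Gaussian graphical model (GGM) are its conditional independences. For maximum degree $d$, the graphical Lasso [8] recovers the graph from order $d^2\log p$ observations under incoherence and signal strength conditions [15]. Exhaustive search removes incoherence and uses order $d\kappa^{-2}\log p$ observations, where $\kappa$ is the weakest partial correlation [14]. Growth in $d$ is to be expected, since the usual test for an edge controls for the other neighbors of its endpoints.

**Multiple graphs.** Often the same variables are recorded in $K$ populations, such as subjects or tissues, whose precision matrices $\Omega^{(1)},\dots,\Omega^{(K)}$ have one graph but different weights. Many estimators exploit this [2, 4, 6, 9, 11, 16]. The basic question is how much sharing can reduce the sample size $n$ *per population*. The guarantees in [4, 9, 11, 16, 17] still need $n$ to grow with the degree or the dimension. Zhang, Zheng and Honorio [22] allow constant $n$ by applying the graphical Lasso to the pooled data. This requires incoherence, and it requires edges that remain visible after averaging over populations.

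**A hierarchical approach.** Zhu and Barber [23] express sharing through one scale for each pair of nodes:
$$\Omega^{(k)}_{ij}\mid\tau_{ij}\sim\mathrm{Laplace}(\tau_{ij})\quad\text{independently over }k\text{ and }i<j, \tag{1}$$
subject to positive definiteness. Integrating out the scales gives their log-shift penalty. They show that the penalized likelihood can remain convex under a bound $\|\Omega^{(k)}\|_{\rm op}\le b$, but they do not give statistical guarantees.

We regard the scales in (1) as fixed, with $\tau_{ij}=0$ off the graph, and ask how much data determines them. Pooling does not help here. Changing the sign of one variable preserves the model, so the pooled covariance is diagonal for every graph.

**Contributions.** We work with a nonparametric version of (1). The edge weights have unknown distributions of bounded kurtosis, the spectral norm is bounded, and the positive definiteness constraint disturbs independence only slightly. Suppose each edge weight has standard deviation at least $\kappa$. We prove the following.

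- Three observations per population suffice for exact recovery in polynomial time, with $K=\mathrm{poly}(1/\kappa)\log p$. The condition number is unrestricted (Theorem 1).
- For bounded condition number, centered weights and $6\le n\le\kappa^{-2}$, the minimax number of populations is
$$K\asymp\frac{\log p}{n^2\kappa^4},$$
and it is attained in polynomial time. For fixed $n\ge6$ the rate $\kappa^{-4}\log p$ also holds without centering (Theorems 2 and 3).
- One observation per population is not sufficient in general, however large $K$ is (Theorem 4).

For example, with weights of order $d^{-1/2}$, order $d^2\log p$ populations of six observations determine the graph, although no one population can support a regression on a neighborhood. To our knowledge, no earlier recovery guarantee for a model such as (1) allows $n$ to stay fixed as the degree grows.

### 1.1 Outline

Section 2 sets out the model, the moment equation and related work. Section 3 gives the algorithms and theorems. Examples are in Section 4, open questions in Section 5, and proofs in Appendix A.

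## 2 Methodology

### 2.1 A hierarchical model with independent edges

Let $\Omega$ be a random positive definite $p\times p$ matrix, with $p\ge2$, and let $\Omega^{(1)},\dots,\Omega^{(K)}$ be independent copies. Population $k$ provides $n$ independent draws from $N(0,(\Omega^{(k)})^{-1})$. Unknown population means can be removed at the cost of one more observation.

Write $\Omega_{-i,i}$ for column $i$ without its diagonal entry, and $\Omega_{-i,-i}$ for the minor obtained by deleting row and column $i$.

**Assumption A$(b,L,\delta)$.** Almost surely $\|\Omega\|_{\rm op}\le b$. There are distributions $\pi_{ij}=\pi_{ji}$, with means $\mu_{ij}$, variances $v_{ij}$ and fourth central moments at most $Lv_{ij}^2$, such that for every $i$,
$$d_{\rm TV}\Big(\mathrm{Law}(\Omega_{-i,i},\Omega_{-i,-i}),\ \big(\textstyle\bigotimes_{j\ne i}\pi_{ij}\big)\otimes\mathrm{Law}(\Omega_{-i,-i})\Big)\le\delta. \tag{2}$$

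Put $\omega_{ij}=\mu_{ij}^2+v_{ij}$. The *shared graph* consists of the pairs with $\omega_{ij}>0$. In (1), $\mu_{ij}=0$, $\omega_{ij}=2\tau_{ij}^2$ and $L=6$.

To generate such a model, draw the off-diagonal weights independently, and draw the diagonal independently of them from any joint distribution. Then condition on an event on which $0\prec\Omega\preceq bI$. If this event has probability at least $1-\delta_0$, the triangle inequality gives (2) with $\delta=2\delta_0$.

Zhu and Barber use an improper flat prior on the diagonal. Their truncated prior factorizes exactly as in (2), as one sees by replacing $\Omega_{ii}$ with its Schur complement, following Wang [19]. Assumption A is a counterpart of that property for distributions that can generate data.

### 2.2 Conditioning on a single node

Fix $i$, and write $\theta=\Omega_{-i,i}$ and $A=(\Omega_{-i,-i})^{-1}$. Within one population,
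$$X_{-i}\mid X_i\sim N(\phi X_i,\,A),\qquad \phi=-A\theta. \tag{3}$$
Suppose for now that $\delta=0$ and $A$ is bounded. Then $\theta$ is independent of $A$. With $\mu=(\mu_{ij})_{j\ne i}$ and $v=(v_{ij})_{j\ne i}$, this gives
$$\mathbb E\phi=-(\mathbb EA)\mu,\qquad \mathbb E\,\phi\phi^\top=\mathbb E[A\Gamma A],\qquad \Gamma=\mu\mu^\top+\mathrm{diag}(v). \tag{4}$$
The diagonal of $\Gamma$ is $(\omega_{ij})_{j\neq i}$. Moreover (4) determines $\Gamma$, because $A\succeq I/b$ implies
$$\langle Y,\mathbb E[AYA]\rangle\ge b^{-2}\|Y\|_F^2\quad\text{for all }Y.$$
This is the curvature bound that gives convexity in [23].

The direction of the regression matters. Neighborhood selection regresses $X_i$ on $X_{-i}$, and the covariance of that design depends on $\theta$. In (3) there is a single regressor, and the residual covariance is independent of $\theta$.

**Three observations.** Let $x\in\mathbb R^3$ hold three observations of $X_i$, and let $\mathbf X\in\mathbb R^{3\times(p-1)}$ hold the other variables. Complete $x/\|x\|$ to an orthonormal basis with vectors $e,e'$ depending only on $x$. Set
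$$\hat\phi=\mathbf X^\top x/\|x\|^2,\qquad z=\mathbf X^\top e,\qquad z'=\mathbf X^\top e'.$$
Given $\Omega$ and $x$, we have $\hat\phi=\phi+z^0/\|x\|$, where $z^0,z,z'$ are independent $N(0,A)$ vectors. Therefore
$$\hat G=\hat\phi\hat\phi^\top-zz^\top/\|x\|^2,\qquad \hat H(Y)=zz^\top Yz'z'^\top \tag{5}$$
are unbiased for $\phi\phi^\top$ and $AYA$. Both sides of the second equation in (4) can thus be estimated at any degree.

### 2.3 Other related work

Estimating variance components from squared statistics is classical in random coefficient regression [10], and the diagonal of (4) resembles LD score regression [3]. Yue, Lila and Shojaie [21] fit nodewise mixed models to heterogeneous graphs. Kong et al. [13] use products of half-sample estimates to learn from many small regression tasks. We use the same device.

The Schur complement identity in (3) is standard in random matrix theory, and (4) is a relative of the approximate equations for squared resolvent entries in [7]. What makes it useful here is that the inverse of the minor is an observable conditional covariance, so no approximation is needed.

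Kelner et al. [12] learn a single attractive or walk-summable GGM without a condition number bound. Their key fact is that conditioning on one node bounds the variances of its neighbors. Theorem 1 uses an analogue of that fact. Theorem 3 uses a single-edge ensemble in Fano's inequality, in the manner of [20].

## 3 Recovery and sample complexity

Our algorithms divide the populations into *batches*. Each batch has an odd number $B\asymp\log p$ of *blocks*, and each block has $m$ populations. The *median of means* of a statistic is the entrywise median of its $B$ block averages. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms and $\circ$ is the entrywise product.

The algorithms are given the numerical bounds in the relevant theorem, but not the distributions $\pi_{ij}$. Their constants $C_1,C_2,C_3$ are chosen in the proofs. If a step is infeasible, its output is arbitrary.

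### 3.1 Three samples per graph

**Theorem 1.** *For every $L$ there are $c,C>0$ with the following property. Suppose A$(b,L,\delta)$ holds, $n\ge3$, and $v_{ij}\ge\kappa^2$ on every edge, where $0<\kappa\le b$. If*
$$\delta\le c(\kappa/b)^{25}\qquad\text{and}\qquad K\ge C(b/\kappa)^{25}\log p,$$
*then a polynomial-time algorithm recovers the shared graph with probability at least $1-1/p$.*

No lower bound on the eigenvalues is assumed. We have not optimized the exponent.

Rescale so that $b=1$, and set
$$m=\lceil C_1\kappa^{-25}\rceil,\qquad R=2/\kappa^2,\qquad R'=2R\log(2000m).$$
For each node $i$, the algorithm takes three steps.

1. In the first batch, say that a block *flags* $j$ if $z_j^2>R'$ in one of its populations. Keep the variables flagged by at most a fraction $0.002$ of the blocks.
2. In a second batch, restrict (5) to the kept variables. Let $\bar G$ and $\bar H$ be the medians of means of the entries of $\hat G$ and of the coefficients of $\hat H$.
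3. With $\lambda=C_2(2RR'^2m^{-1/2}+R'm^{-1/4})$, solve the linear program
$$\hat\Gamma\in\arg\min\{\|Y\|_1:\|\bar H(Y)-\bar G\|_\infty\le\lambda\}.$$
Declare $j$ a neighbor of $i$ if it was kept and $\hat\Gamma_{jj}\ge\kappa^2/2$.

### 3.2 The optimal number of graphs

**Theorem 2.** *For every $a,b,L>0$ there are $c,C>0$ with the following property. Suppose A$(b,L,\delta)$ holds, $\Omega\succeq aI$ almost surely, and $n\ge6$. Suppose $\omega_{ij}\ge\kappa^2$ on every edge, where $0<\kappa\le b$, and each node has at most $s$ edges with $\mu_{ij}\ne0$. For $0<\varepsilon\le1/4$ put*
$$m_*=\varepsilon^{-2}\left\{\Big(1+\frac1{n\kappa^2}\Big)^2+\frac{s}{\kappa^2}\right\}.$$
*If $\delta\le c/m_*$ and $K\ge Cm_*\log p$, then a polynomial-time algorithm returns estimates such that, with probability at least $1-1/p$,*
$$|\hat\omega_{ij}-\omega_{ij}|\le\varepsilon\,\omega_{ij}\qquad\text{for all }i\ne j.$$

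The conclusion gives exact zeros off the graph and small relative error on every edge. For centered weights, $s=0$. In general one may take $s=2b^2/\kappa^2$, by (7) below, so $K$ of order $\varepsilon^{-2}\kappa^{-4}\log p$ always suffices.

The algorithm uses a variant of (3) that removes the noise due to strong edges. Take a set $S$ with $i\notin S$ and $|S|\le n/14$, and let $J$ be the complement of $S\cup\{i\}$. Split each population into two subsamples of size $h=\lfloor n/2\rfloor$.

In the first subsample, regress $X_J$ on $(X_i,X_S)$ by least squares. Let $\hat\phi$ be the coefficient vector of $X_i$, and let $\hat A$ be the unbiased residual covariance. Given an estimate $\hat\mu$, set $u=\hat\phi+\hat A\hat\mu_J$. With primes denoting the second subsample, define
$$\hat q=u\circ u',\qquad \hat Q=\hat A\circ\hat A'. \tag{6}$$
For each node $i$, with $m=\lceil C_1m_*\rceil$, proceed as follows.

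1. *Estimate the means.* In the first batch, with $S=\emptyset$, let $\bar A$ be the average of $\hat A$ and $\bar\phi$ the median of means of $\hat\phi$. Compute the Dantzig selector [5]
$$\hat\mu\in\arg\min\{\|y\|_1:\|\bar Ay+\bar\phi\|_\infty\le C_2m^{-1/2}\}.$$
2. *Screen.* In the second batch, with $S=\emptyset$, let $\bar q$ be the median of means of $\hat q$, and let $T(t)=\{j:\bar q_j\ge t/(2b^2)\}$. Put
$$S_0=T(C_3/n),\qquad F_0=T(\kappa^2/2)\cup\{j:|\hat\mu_j|\ge\kappa/2\}.$$
3. *Solve for the variances.* For each $j\in F_0$, take $S=S_0\setminus\{j\}$ and $F=F_0\setminus S$. In each block of the third batch, let $\tilde q$ and $\tilde Q$ be the averages of $\hat q_F$ and $\hat Q_{FF}$. Let $\hat v_j$ be the median over blocks of $(\tilde Q^{-1}\tilde q)_j$.
4. *Threshold.* Return $\hat\omega_{ij}=\hat\mu_j^2+\hat v_j$ if $j\in F_0$ and this value is at least $\kappa^2/2$. Otherwise return zero.

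### 3.3 Lower bounds

**Theorem 3.** *Let $p\ge7$ and $r<1$. Let $\pi$ be a symmetric distribution on $[-r,r]$ with variance $\kappa^2>0$ and fourth moment at most $L\kappa^4$. Consider the models with unit diagonal and a single edge, whose weight has law $\pi$. If*
$$K\le\frac{(1-r^2)\log p}{64\,L\,n^2\kappa^4},$$
*then every estimator of the graph fails with probability at least $1/2$ on one of these models.*

These models satisfy the assumptions of Theorem 2 with $a=1-r$, $b=1+r$ and $\delta=s=0$. Hence Theorem 2 is optimal for graph recovery, up to constants, for centered weights and $6\le n\le\kappa^{-2}$. For fixed $n\ge6$ it is also optimal with unrestricted means. The quantity that measures the available information is $Kn^2$, which counts pairs of observations from the same population.

**Theorem 4.** *For every $\kappa>0$ and $p\ge2$ there are two models satisfying A$(3/2,\,3,\,2e^{-1/(8\kappa^2)})$ and $\Omega\succeq I/2$, with the following properties. One has no edges, and the other has one centered edge of variance $\kappa^2$. When $n=1$, their data have the same distribution for every $K$.*

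For small $\kappa$, both models meet the hypotheses of Theorem 1 apart from $n\ge3$.

## 4 Examples

**Graphs of large degree.** Take any graph of maximum degree at most $d<p$, with unit diagonal and independent weights $\pm\rho/\sqrt d$ of random sign. Fix $0<\rho<1/2$ and $r\in(2\rho,1)$, and condition on $\|\Omega-I\|_{\rm op}\le r$.

We use the following bound [1, Corollary 3.12]. Let $\Theta$ be a symmetric matrix with independent, symmetrically distributed entries bounded by $\sigma_*$, whose variances sum to at most $\rho^2$ in each row. Then for $0<\epsilon\le1/2$ and $t\ge0$,
$$\mathbb P\big(\|\Theta\|_{\rm op}\ge2(1+\epsilon)\rho+t\big)\le p\,e^{-t^2/(c_\epsilon\sigma_*^2)}.$$
This gives $\delta\le2pe^{-cd}$, so Theorem 2 applies when $d\ge C\log p$. For $6\le n\le d$, the minimax number of populations over these graphs is then
$$K\asymp(d/n)^2\log p.$$
The same holds for the Laplace weights (1) of variance $\rho^2/d$ when $d\ge C\log^3p$. To apply the bound in that case, first truncate the weights at a large multiple of $d^{-1/2}\log p$.

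**An ill-conditioned model.** On a path, take diagonal $1/2$ and independent weights $\pm1/4$ of random sign. The eigenvalues are $\{1+\cos(\pi j/(p+1))\}/2$ for $1\le j\le p$, so the condition number is of order $p^2$. Assumption A$(1,1,0)$ holds, and Theorem 1 needs $O(\log p)$ populations of three observations.

## 5 Discussion

In a hierarchical model with nearly independent edges, the sample size per graph need not grow with the degree or the dimension. The guarantees concern the moment estimators of Section 3, not the log-shift posterior mode. They estimate the shared graph and its scales rather than the individual matrices. Independence is a substantive assumption, and our proofs do not cover edges that vary together across populations. The constants are large, and we report no experiments.

We leave three questions open: whether two observations suffice under Assumption A, whether the optimal rate holds without a condition number bound, and how the rate depends on $n$ when the means are nonzero.

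## A Proofs

**A reduction for Theorems 1 and 2.** Fix a node $i$. The two laws in (2) have the same second marginal. We may therefore construct, for each population, a vector $\theta\sim\bigotimes_j\pi_{ij}$ that is independent of $\Omega_{-i,-i}$ and equals $\Omega_{-i,i}$ with probability at least $1-\delta$.

Define the *ideal* statistics by using this $\theta$ in the slope $\phi$, while keeping the same regressors and regression errors. Probabilities and expectations for a single population or block refer to the ideal statistics.

We choose $c$ after $C_1$, small enough that the ideal and observed statistics of a block agree with probability at least $1-10^{-4}$. If $B$ is a large enough multiple of $\log p$, Hoeffding's inequality gives the following.

> **(F)** The fraction of blocks in a batch in which a given event occurs is within $10^{-3}$ of its ideal probability, except with probability $p^{-10}$.

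In particular, if a block statistic lies in an interval with ideal probability at least $0.9$, so does its median. We apply (F), conditionally on earlier batches, to at most $3p^5$ events over all nodes. Theorem 2 uses at most $2p^3$ further bounds, each failing with probability at most $p^{-10}$. The total failure probability is less than $1/p$, and we argue outside these failures.

Generic constants $C$ do not depend on $C_1$. Lemma 1 below provides a constant $c_0$, and we take $\delta<c_0$. Since $\|\Omega_{-i,i}\|\le b$, Lemma 1(ii) gives
$$\sum_{j\neq i}\omega_{ij}=\mathbb E\|\theta\|^2\le2b^2. \tag{7}$$
So every degree is at most $2b^2/\kappa^2$.

We also use a standard fact about $\ell_1$ minimization. If $y$ has at most $k$ nonzero entries and $\|\hat y\|_1\le\|y\|_1$, then the $\ell_1$ error off the support of $y$ is at most the $\ell_1$ error on it. Hence
$$\|\hat y-y\|_1\le2\sqrt k\,\|\hat y-y\|_2. \tag{8}$$

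**Proof of Theorem 1.** Take $b=1$.

*Neighbors have bounded conditional variance.* Call the minor regular if $\mathbb P(\theta\ne\Omega_{-i,i}\mid\Omega_{-i,-i})<c_0$. By Markov's inequality it is irregular with probability at most $\delta/c_0$. On that event, replace $A$ by $I$ throughout the ideal statistics. After decreasing $c$, (F) still holds, and $A$ remains independent of $\theta$.

Positive definiteness gives
$$\Omega_{-i,i}^\top(\Omega_{-i,-i})^{-1}\Omega_{-i,i}<\Omega_{ii}\le1.$$
Apply Lemma 1(ii) conditionally on a regular minor, and (7) on an irregular one. In both cases,
$$\sum_lv_lA_{ll}\le\mathbb E[\theta^\top A\theta\mid A]\le2,\qquad \mathbb E[(\theta^\top A\theta)^2\mid A]\le C. \tag{9}$$
Thus $A_{ll}\le R$ almost surely for every neighbor $l$.

*The kept variables.* A block flags a given neighbor with probability at most $2me^{-R'/(2R)}=0.001$. By (F), all neighbors are kept, and every kept variable has flag probability at most $0.003$.

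If $A_{jj}>4R'$, then $z_j^2>R'$ with conditional probability more than $1/2$. So for a kept variable $j$,
$$\mathbb P(A_{jj}>4R'\text{ for some population in a block})\le0.006. \tag{10}$$

*A truncated moment equation.* Condition on the first batch. Let $D$ be diagonal, with $D_{jj}=1$ if $j$ is kept and $A_{jj}\le4R'$, and $D_{jj}=0$ otherwise. For $Y$ supported on the kept variables, define
$$G=\mathbb E[D\phi\phi^\top D],\qquad H(Y)=\mathbb E[DAD\,Y\,DAD].$$
The matrix $D$ is a function of $A$. Also $D\Gamma D=\Gamma$, because $\Gamma$ is supported on the neighbors. Independence of $\theta$ and $A$ therefore gives $G=H(\Gamma)$. From $A\succeq I$ and (10),
$$\langle Y,H(Y)\rangle=\mathbb E\|A^{1/2}DYDA^{1/2}\|_F^2\ge\mathbb E\|DYD\|_F^2\ge\tfrac12\|Y\|_F^2. \tag{11}$$

*Estimating the equation.* Multiply each entry of $\hat G$ and each coefficient of $\hat H$ by the factors $D_{jj}$ for its indices. The results are unbiased for $G$ and $H$. Each has at most four indices, so by (10) its block average is changed with probability at most $0.024$.

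A truncated coefficient of $\hat H$ has $L^2$ norm at most $CR'^2$. For $\hat G$, note that $\phi_j^2\le A_{jj}\,\theta^\top A\theta$. Also $\|x\|^2$ is $(\Omega^{-1})_{ii}\ge1$ times a $\chi^2_3$ variable that is independent of $(\Omega,\theta,z^0,z,z')$. Since $\mathbb E(\chi_3^2)^{-4/3}<\infty$, (9) shows that a truncated entry of $\hat G$ has $L^{4/3}$ norm at most $CR'$.

Independent centered variables satisfy $\mathbb E|\sum\xi_k|^{q}\le2\sum\mathbb E|\xi_k|^q$ for $1\le q\le2$ [18]. Using this with $q=2$ and $q=4/3$, then Markov's inequality and (F), we can choose $C_2$ so that, coefficientwise,
$$|\bar H-H|\le C_2R'^2m^{-1/2},\qquad|\bar G-G|\le C_2R'm^{-1/4}.$$

*The linear program.* The degree is at most $R$. Hence $\Gamma$ has at most $R^2$ nonzero entries, and $\|\Gamma\|_1\le\mathbb E\|\theta\|_1^2\le2R$. It follows that $\Gamma$ is feasible and $\|\hat\Gamma\|_1\le\|\Gamma\|_1$. The error $\Delta=\hat\Gamma-\Gamma$ then satisfies $\|H(\Delta)\|_\infty\le2\lambda$. By (8) and (11),
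$$\tfrac12\|\Delta\|_F^2\le2\lambda\|\Delta\|_1\le4\lambda R\|\Delta\|_F.$$
Using $\log(2000m)\le Cm^{0.01}$, we obtain
$$\kappa^{-2}\|\Delta\|_F\le C\big(\kappa^{-10}m^{-0.48}+\kappa^{-6}m^{-0.24}\big)\le CC_1^{-0.24}.$$
This is at most $1/4$ for large $C_1$. Since $\Gamma_{jj}\ge\kappa^2$ for neighbors and $\Gamma_{jj}=0$ otherwise, thresholding recovers the neighborhood. ∎

**Lemma 1.** *Let $\theta$ have independent coordinates, with variances $v_l\le\sigma^2$ and fourth central moments at most $Lv_l^2$. Put $\eta=\theta-\mathbb E\theta$, $L'=8(L+3)$ and $c_0=1/(4L')$.*

*(i) Every affine function $\ell$ of $\theta$ satisfies $\mathbb E\ell^4\le L'(\mathbb E\ell^2)^2$.*

*(ii) If $Y=\theta^\top M\theta$ with $M\succeq0$, then $\mathbb EY^2\le L'(\mathbb EY)^2$. If also $\mathbb P(Y>t)<c_0$, then $\mathbb EY\le2t$.*

*(iii) For symmetric $M$, $\mathrm{Var}(\eta^\top M\eta)\le(L+2)\sigma^4\|M\|_F^2$.*

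*Proof.* Expanding the fourth power gives $\mathbb E(y^\top\eta)^4\le(L+3)\mathrm{Var}(y^\top\eta)^2$. Together with $(\alpha+\beta)^4\le8(\alpha^4+\beta^4)$, this proves (i).

In (ii), $Y$ is a sum of squares of linear forms, so Minkowski's inequality and (i) bound $\mathbb EY^2$. The Paley–Zygmund inequality then gives $\mathbb P(Y\ge\mathbb EY/2)\ge c_0$, which implies the second claim.

The variance in (iii) equals $\sum_lM_{ll}^2\mathrm{Var}(\eta_l^2)+2\sum_{l\ne l'}M_{ll'}^2v_lv_{l'}$. ∎

**Proof of Theorem 2.** Constants may now depend on $a,b,L$. For a given $S$, write $A=(\Omega_{JJ})^{-1}$. Then $I/b\preceq A\preceq I/a$, and $A$ is independent of $\theta$. Put
$$\Delta=\mu-\hat\mu,\qquad \bar u=-A(\theta-\hat\mu)_J.$$
The moments of the statistics (6) are computed in Lemma 2 below.

*Step 1: the means.* By (7) and the first paragraph of the proof of Lemma 2, each coordinate of $\hat\phi$ has variance at most $C$, and $\mathbb E\hat\phi=-(\mathbb EA)\mu$. Chebyshev's inequality and (F) give
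$$\|\bar\phi+(\mathbb EA)\mu\|_\infty\le Cm^{-1/2}.$$
The entries of $\hat A$ and $\hat A\mu$ are averages of products of conditionally Gaussian variables with bounded variances. They are therefore subexponential with bounded norm. By Bernstein's inequality, each of their averages over the $mB$ populations is within $Cm^{-1/2}$ of its mean, except with probability $p^{-10}$.

So for a suitable $C_2$ and $\lambda=C_2m^{-1/2}$, the vector $\mu$ is feasible and $\|\bar A-\mathbb EA\|_\infty\le\lambda$. By (8),
$$(b^{-1}-4s\lambda)\|\Delta\|^2\le\Delta^\top\bar A\Delta\le2\lambda\|\Delta\|_1\le4\lambda\sqrt s\,\|\Delta\|.$$
By (7) we may assume $s\le2b^2/\kappa^2$. Then $s^2\le2b^2m_*$, so $4s\lambda\le1/(2b)$ for large $C_1$. Consequently
$$\|\Delta\|\le8b\lambda\sqrt s\le CC_1^{-1/2}\varepsilon\kappa\le\kappa/8. \tag{12}$$

*Step 2: screening.* Put $C_4=1200b^4/a^2$ and $C_3=\max(1,14C_4)$. We claim that for $t\in\{\kappa^2/2,\,C_3/n\}$,
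$$\{j:v_j\ge t\}\subseteq T(t),\qquad|T(t)|\le C_4/t. \tag{13}$$
Both values satisfy $m\ge C_1(1+1/(nt))^2/4$.

Let $t'=t/b^2$, and let $U$ be the block average of $\bar u_j^2$. Condition on the pairs $(\Omega,\theta)$ in the block. By Lemma 2(i), the block average $\tilde q_j$ of $\hat q_j$ has mean $U$ and variance at most
$$\frac Cm\Big(\frac Un+\frac1{n^2}\Big)\le\frac C{C_1}(U+t')^2.$$
For large $C_1$, we thus have $|\tilde q_j-U|\le(U+t')/10$ with probability at least $0.99$.

Suppose $v_j\ge t$. Then $\mathbb E[\bar u_j^2\mid A]\ge A_{jj}^2v_j\ge t'$. The ratios $\bar u_j^2/\mathbb E[\bar u_j^2\mid A]$ have mean one and, by Lemma 1(i), bounded variance. Hence $U\ge3t'/4$ with probability at least $0.99$. On both events $\tilde q_j>t'/2$, so $j\in T(t)$ by (F).

Suppose instead that $\mathbb E\bar u_j^2\le t'/400$. Then $U\le t'/4$ with probability at least $0.99$. On both events $\tilde q_j<t'/2$, so $j\notin T(t)$. By (7) and (12), $\sum_j\mathbb E\bar u_j^2\le3b^2/a^2$. At most $C_4/t$ indices can therefore have $\mathbb E\bar u_j^2>t'/400$, which proves (13).

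It follows that $|S_0|\le n/14$, and that $v_l<C_3/n$ for $l\notin S_0$. A neighbor with $v_j<\kappa^2/2$ has $|\mu_j|>\kappa/\sqrt2$, and so $|\hat\mu_j|>\kappa/2$ by (12). Thus $F_0$ contains every neighbor. Since $\|\hat\mu\|\le C$, we also have $|F_0|\le C/\kappa^2$.

*Step 3: the variances.* Fix $j\in F_0$ and its sets $S,F,J$. The vector $v_J$ is supported on $F$, and its entries are at most $\max(v_j,C_3/n)$. Set
$$\zeta=\frac{v_j+\kappa^2+1/n}{\sqrt m},\qquad \gamma=\frac1m\Big(\frac{|F|}n+\frac{|F|^2}{n^2}\Big).$$
The choice of $m$ gives $\zeta\le C_1^{-1/2}\varepsilon(v_j+\kappa^2)$ and $\gamma\le C/C_1$.

Condition on all the matrices $A$ in one block, and let $Q$ be the block average of $(A\circ A)_{FF}$. Since $A\circ A$ is a principal submatrix of $A\otimes A$, we have $Q\succeq b^{-2}I$. Define
$$\Xi=\tilde Q-Q,\qquad w=Q^{-1}e_j,\qquad \tilde q-\tilde Qv_F=g+g_0,$$
where $g$ is the conditional mean of $\tilde q-\tilde Qv_F$.

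By Lemma 2(ii) and (iii), $g$ is the block average of the entrywise square of $(A\Delta_J)_F$. Hence $\|g\|\le\|g\|_1\le C\|\Delta\|^2$. The same parts of the lemma, with $y=v_J$ and $\|v\|\le2b^2$, give
$$\mathbb E(w^\top g_0)^2\le C\zeta^2,\qquad\mathbb E\|g_0\|^2\le C|F|\zeta^2.$$
Next, sum Lemma 2(iii) over the coordinate vectors $y=e_l$, $l\in F$, using $\sum_lA_{kl}^2\le a^{-2}$. This gives $\mathbb E\|\Xi w'\|^2\le C\gamma\|w'\|^2/|F|$ for every fixed $w'$. In particular,
$$\mathbb E\|\Xi w\|^2\le C\gamma/|F|,\qquad\mathbb E\|\Xi\|_F^2\le C\gamma.$$

With probability at least $0.96$, all four of these random quantities are at most 100 times the stated bounds. For large $C_1$ this implies $\|\tilde Q^{-1}\|_{\rm op}\le2b^2$. The identity
$$(\tilde Q^{-1}\tilde q)_j-v_j=e_j^\top\tilde Q^{-1}g+w^\top g_0-(\Xi w)^\top\tilde Q^{-1}g_0$$
then bounds the error by $C(\|\Delta\|^2+\zeta+\sqrt\gamma\,\zeta)$. By (F), the same bound holds for $\hat v_j-v_j$.

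*Step 4: thresholding.* Combining this with (12), for large $C_1$ and every $j\in F_0$,
$$|\hat\mu_j^2+\hat v_j-\omega_{ij}|\le CC_1^{-1/2}\varepsilon(\omega_{ij}+\kappa^2)\le\varepsilon\max(\omega_{ij},\kappa^2).$$
Non-neighbors have estimates at most $\kappa^2/4$ and are set to zero. Neighbors have estimates at least $3\kappa^2/4$ and are retained, with relative error at most $\varepsilon$. ∎

**Lemma 2.** *In the setting of Theorem 2, fix $S$ with $|S|\le n/14$ and $\hat\mu$ with $\|\Delta\|\le\kappa$. Let $\sigma^2=\max_{l\in J}v_l$. For fixed $w,y\in\mathbb R^J$, the ideal statistics satisfy the following.*

*(i) Given $(\Omega,\theta)$, the vectors $u,u'$ are independent, with mean $\bar u$ and covariance at most $(C/n)I$.*

*(ii) $\mathbb E[\hat q\mid A]=(A\circ A)v_J+(A\Delta_J)\circ(A\Delta_J)$, and*
$$\mathrm{Var}(w^\top\hat q\mid A)\le C\|w\|^2(\sigma^2+\kappa^2+1/n)^2.$$

*(iii) $\mathbb E[\hat Q\mid A]=A\circ A$, and*
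$$\mathrm{Var}(w^\top\hat Qy\mid A)\le\frac Cn\sum_{k,l}w_k^2A_{kl}^2y_l^2+\frac C{n^2}\|w\|^2\|y\|^2.$$

*Proof.* Condition on $(\Omega,\theta)$. By normal linear model theory,
$$\hat\phi=-A\theta_J+\frac{\xi}{\sqrt{\mathrm{Var}(X_i\mid X_S)\,\chi^2_{h-|S|}}},\qquad\xi\sim N(0,A).$$
Also $\nu\hat A$ is Wishart with scale $A$ and $\nu=h-|S|-1$ degrees of freedom, and $\xi$, $\chi^2_{h-|S|}$ and $\hat A$ are independent. For $n\ge6$ we have $h-2\ge n/7$, so $h-|S|-2\ge n/14$. Since $\mathrm{Var}(X_i\mid X_S)\ge1/b$ and $\mathbb E[1/\chi_k^2]=1/(k-2)$, the covariance of $\hat\phi$ is at most $(C/n)I$.

For $N=\hat A-A$ and any matrix $M$,
$$\mathrm{Var}\,\mathrm{tr}(MN)\le2\nu^{-1}\|A\|_{\rm op}^2\|M\|_F^2\le(C/n)\|M\|_F^2. \tag{14}$$
Taking $M$ of rank one bounds the covariance of $\hat A\hat\mu_J$, which proves (i).

The mean in (ii) follows from (i) and the independence of $A$ and the coordinates of $\theta$. For the variance, let $W=\mathrm{diag}(w)$. Part (i) gives
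$$\mathrm{Var}(u^\top Wu'\mid\Omega,\theta)\le\frac C{n^2}\|w\|^2+\frac Cn\sum_kw_k^2\bar u_k^2,$$
and $\mathbb E[\bar u_k^2\mid A]\le C(\sigma^2+\kappa^2)$. The conditional mean of $u^\top Wu'$ is $(\eta+\Delta_J)^\top M(\eta+\Delta_J)$, where $\eta=(\theta-\mu)_J$ and $M=AWA$. Since $\|M\|_F\le C\|w\|$, Lemma 1(iii) bounds its variance given $A$ by $C\|w\|^2(\sigma^4+\sigma^2\kappa^2)$. The law of total variance proves (ii).

For (iii), let $Y=\mathrm{diag}(y)$ and $N'=\hat A'-A$. Then
$$w^\top(\hat Q-A\circ A)y=\mathrm{tr}(WNYA)+\mathrm{tr}(WAYN')+\mathrm{tr}(WNYN').$$
All three terms are centered. By (14), each of the first two has variance at most $(C/n)\|WAY\|_F^2$. Applying (14) conditionally on $N$, and then to the entries of $N$, bounds the variance of the third by $(C/n)\mathbb E\|WNY\|_F^2\le Cn^{-2}\|w\|^2\|y\|^2$. ∎

**Proof of Theorem 3.** Let $f_t$ be the centered bivariate normal density whose precision matrix has unit diagonal and off-diagonal entry $t$. For $|t|,|t'|\le1/4$, Gaussian integration gives
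$$\int\frac{f_tf_{t'}}{f_0}=\left\{\frac{(1-t^2)(1-t'^2)}{1-(t+t')^2}\right\}^{1/2}.$$
Let $P_t=\frac12(f_t^{\otimes n}+f_{-t}^{\otimes n})$. For $0\le t\le1/4$, the bound $-\log(1-4t^2)\le4t^2+16t^4$ yields
$$1+\chi^2(P_t\,\|\,P_0)=\tfrac12(1-t^2)^n\big\{(1-4t^2)^{-n/2}+1\big\}\le e^{8nt^4}\cosh(nt^2)\le e^{9n^2t^4}.$$
Hence $\mathrm{KL}(P_t\|P_0)\le9n^2t^4$. For $1/4<t\le r$, convexity gives
$$\mathrm{KL}(P_t\|P_0)\le n\,\mathrm{KL}(f_t\|f_0)\le\frac{nt^2}{1-t^2}\le\frac{16nt^4}{1-r^2}.$$

Now average over the magnitude of the weight. By convexity, the data from any single-edge model have divergence from standard Gaussian data at most
$$\frac{16KLn^2\kappa^4}{1-r^2}\le\tfrac14\log p.$$
There are $\binom p2\ge\max(p,16)$ such models. By Fano's inequality, the average error probability is at least
$$1-\frac{\frac14\log p+\log2}{\log\binom p2}\ge\frac12.\qquad∎$$

**Proof of Theorem 4.** It suffices to take $p=2$, since independent standard normal variables can be appended to both models. Let $y,\theta$ be independent $N(0,\kappa^2)$ variables. Condition on $y^2+\theta^2\le1/4$, an event of probability $1-e^{-1/(8\kappa^2)}$. Define
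$$\Omega=\begin{pmatrix}1+y&\theta\\ \theta&1-y\end{pmatrix},\qquad\Omega'=\frac{I}{(\Omega^{-1})_{11}}.$$
Both matrices have eigenvalues in $[1/2,3/2]$. By Section 2.1, the first satisfies the stated assumption with $\pi_{12}=N(0,\kappa^2)$. The second satisfies it with no edge.

Conjugating $\Omega$ by a rotation rotates $(y,\theta)$, and so preserves the law of $\Omega$. Hence, for every $t\in\mathbb R^2$,
$$\mathbb E\,e^{-t^\top\Omega^{-1}t/2}=\mathbb E\,e^{-\|t\|^2(\Omega^{-1})_{11}/2}=\mathbb E\,e^{-t^\top(\Omega')^{-1}t/2}.$$
A single observation therefore has the same characteristic function in both models. The populations are independent, so the data have the same law for every $K$. ∎
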